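# How much of the future does a moving service facility need to know?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Weber problem a moving facility minimizes a weighted sum of $L^p$ distances to $n$ demand trajectories, and its best present position depends on the future. We ask how many bits of forecast it needs to come within a factor $1+\varepsilon$ of the optimum. Let $1<p<\infty$, $n\ge6$, let $\varepsilon$ be small and put $m=\lceil\varepsilon^{-\max\{1,p-1\}}\rceil$. If the facility and the forecaster share randomness, the worst-case answer is $n\log(1+m/n)$, up to factors depending only on $p$. Thus $O(m)$ bits suffice for any number of demands, any dimension and any horizon. For deterministic rules that use only the current positions, the answer is $n\log(1+m/n)+\log n$. Memory removes the dependence on $n$: a deterministic facility that remembers the past needs only $O(m\log m)$ bits. For $p=\infty$ and $n\ge 4$ the answer is $n\log(1/\varepsilon)$ in all these settings.

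**Key words:** Location, Weber problem, moving facility, online algorithms with advice

## 1 Introduction

Location models with moving demands usually assume that all the routes are known in advance. This is so in the Dynamic Weber problem of Puerto and Rodríguez-Chía (1999, 2006), where one looks for a trajectory minimizing a weighted sum of $L^p$ distances to given trajectories. Those authors showed that solving a static Weber problem at each instant need not be optimal. Their optimality condition explains why. If the optimal trajectory $x^*$ is not a demand, then at each instant it is a weighted $p$-mean of the current positions, with weights $\omega_i\|x^*-a_i\|^{1-p}$. These weights involve the whole time interval.

The facility therefore needs one real number per demand from someone who knows the future. In this paper we ask how much of this information is really necessary. We allow a forecaster to send a single message before the service starts, and we look for the shortest message that guarantees a cost within a factor $1+\varepsilon$ of the optimum. To our knowledge this question has not been studied.

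Several results are related to it. Without any forecast, the centroid is within a factor 2 of the optimum; see Bespamyatnikh et al. (2000) for its use with mobile demands. Gravin and Jia (2025) find the dimension-free ratio of the coordinatewise median, which is about $1.55$ for $p=2$.

Ratios close to 1 have been obtained by sampling. For the Euclidean Weber problem about $\varepsilon^{-2}$ uniform samples are necessary and sufficient (see Carmel et al. (2026)). For sums of $p$-th powers, Musco et al. (2022) and Woodruff and Yasuda (2024) obtain the sample size $\varepsilon^{-\max\{1,p-1\}}$ up to logarithmic factors. This is the closest earlier work, and our exponent first appeared there. However, naming a sample costs $\log n$ bits for each of its members. Moreover, lower bounds on sample sizes do not apply to a facility that sees every demand.

Our way of measuring information is the advice complexity of online algorithms (see Emek et al. (2011)). The general derandomization results of that theory add a term that grows with the number of possible inputs (see Mikkelsen (2015)), which is infinite here.

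We determine the order of the shortest forecast when randomness is allowed, and also for deterministic rules without memory. For deterministic policies with memory we determine it up to a factor $\log(1/\varepsilon)$. In particular, for $1<p<\infty$ and fixed small $\varepsilon$, either randomness or memory makes the length bounded independently of the number of demands. Without both of them it is unbounded.

The paper is organized as follows. Section 2 gives the model and the main theorem. Section 3 studies pointwise rules with integer weights, and Section 4 uses them to construct short forecasts. Section 5 proves the lower bounds and treats $p=1$ and $p=\infty$. Section 6 contains some conclusions.

## 2 The model

Let $I=[0,T]$ and $Y_p=L^p(I,\mathbb R^N)$. We identify $Y_p$ with $L^p(\Omega)$, where $\Omega=I\times\{1,\dots,N\}$ carries the product of Lebesgue and counting measure, and we write $\|\cdot\|$ for its norm. A point of $\Omega$ is denoted by $\tau$, and its time component by $t$.

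Weights $\omega_1,\dots,\omega_n>0$ with sum 1 are known in advance. An *instance* consists of trajectories $a_1,\dots,a_n\in Y_p$, not necessarily distinct. We put $a(\tau)=(a_1(\tau),\dots,a_n(\tau))\in\mathbb R^n$ and

$$F(x)=\sum_{i=1}^n\omega_i\|x-a_i\|,\qquad F^*=\min_{x\in Y_p}F(x).$$

The minimum exists by weak compactness if $1<p<\infty$, and by weak\* compactness if $p=\infty$. If $y$ is optimal, the centroid $\bar a=\sum_i\omega_ia_i$ satisfies

$$\|\bar a-y\|\le F^*,\qquad F(\bar a)\le2F^*.\tag{1}$$

**Definition 2.1.** *A **policy** assigns a trajectory $x\in Y_p$ to every instance. It is **nonanticipative** if, for every $t$, the restriction of $x$ to $[0,t]$ depends only on the restrictions of the $a_i$ to $[0,t]$. It is **pointwise** if $x(t)=\phi(a_1(t),\dots,a_n(t))$ for a fixed Borel function $\phi$.*

**Definition 2.2.** *A **menu** is a list of $M$ policies, which may depend on the weights. It is **$\varepsilon$-optimal** if, on every instance, its trajectories $x_1,\dots,x_M$ satisfy $\min_jF(x_j)\le(1+\varepsilon)F^*$. A **random menu** is drawn from a finite set of menus of size $M$, independently of the instance. It is $\varepsilon$-optimal if $\mathbb E\min_jF(x_j)\le(1+\varepsilon)F^*$ on every instance.*

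The forecast names one policy of the menu, so its length is $\log_2M$ bits. We denote by $B$ the least value of $\log_2M$ for which every weight vector admits an $\varepsilon$-optimal menu of size $M$. A superscript $\mathrm{pw}$ or $\mathrm{na}$ indicates pointwise or nonanticipative policies. A subscript $\mathrm{det}$ or $\mathrm{ran}$ indicates deterministic or random menus.

Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. The symbol $\asymp$ means equality up to such factors, and $\log$ is the natural logarithm. Except in Section 5.2, we assume $1<p<\infty$ and $0<\varepsilon\le1/2$, and we put

$$p'=\frac p{p-1},\qquad\kappa=\max\{1,p-1\},\qquad m=\lceil\varepsilon^{-\kappa}\rceil,\qquad\Psi=n\log\Big(1+\frac mn\Big).$$

**Theorem 2.1.** *For every $p\in(1,\infty)$ there is $\varepsilon_0>0$ such that, for all $T>0$, $N\ge1$, $n\ge6$ and $0<\varepsilon\le\varepsilon_0$:*

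a) $B^{\rm na}_{\rm ran}\asymp B^{\rm pw}_{\rm ran}\asymp\Psi$;

b) $B^{\rm pw}_{\rm det}\asymp\Psi+\log n$;

c) $c\Psi\le B^{\rm na}_{\rm det}\le C\min\{\Psi+\log n,\ m\log m\}$.

Note that $\Psi\le m$ always, and that $\Psi\ge m\log2$ when $n\ge m$. Replacing $\varepsilon$ by $\varepsilon/C$ changes all these bounds by constant factors, so it is enough to construct $C\varepsilon$-optimal menus. All the policies we construct are exact when the demands coincide, so we assume $F^*>0$.

## 3 Pointwise rules with integer weights

Let $\mathcal K$ be the set of vectors of $n$ nonnegative integers with sum $m$. For $k\in\mathcal K$ and $v\in\mathbb R^n$, let $\phi_k(v)$ be the minimizer of $\sum_ik_i|x-v_i|^p$ over $x\in\mathbb R$. Then $x_k(\tau)=\phi_k(a(\tau))$ defines a pointwise policy.

We begin with a sampling estimate that allows unequal multiplicities. For $p=2$ it is the variance computation in Maurey's argument (Pisier (1981)). The proof uses the replace-one technique of Bousquet and Elisseeff (2002).

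**Lemma 3.1.** *Let $m_1,\dots,m_J$ be positive integers with sum $m$, and let $\theta_j=m_j/m$. Let $X_1,\dots,X_J$ be independent real random variables with finitely many values. Let $\hat x$ minimize $L(x)=\sum_j\theta_j|x-X_j|^p$, and put $f(x)=\mathbb EL(x)$. Then, for every $y\in\mathbb R$,*

$$\mathbb Ef(\hat x)-\min f\le Cm^{-1/\kappa}\sum_j\theta_jm_j^{p'}\,\mathbb E|X_j-y|^p.$$

*Proof:* We may take $y=0$. Let $L_j$ and $\hat x_j$ be obtained from $L$ and $\hat x$ by replacing $X_j$ with an independent copy $X_j'$. Put

$$h_j(x)=L(x)-L_j(x)=\theta_j\big(|x-X_j|^p-|x-X_j'|^p\big),\qquad Z_j=h_j(\hat x_j)-h_j(\hat x).$$

Exchanging $X_j$ and $X_j'$ shows that $\mathbb EZ_j=-2\mathbb Eh_j(\hat x)$. Since $\mathbb EL(\hat x)\le\min f$, we get

$$\mathbb Ef(\hat x)-\min f\le\mathbb Ef(\hat x)-\mathbb EL(\hat x)=\tfrac12\sum_j\mathbb EZ_j.\tag2$$

Moreover $Z_j\ge L(\hat x_j)-L(\hat x)$, because $\hat x_j$ minimizes $L_j$.

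Fix $j$, and write $\Delta=|\hat x_j-\hat x|$, $d=|X_j|+|X_j'|$ and $S=(L(0)+L_j(0))^{1/p}$. Minkowski's inequality gives $|\hat x|\le L(\hat x)^{1/p}+L(0)^{1/p}\le2S$, and likewise $|\hat x_j|\le2S$. If $S=0$ then $Z_j=0$, so let $S>0$.

*Case $p\ge2$.* Uniform convexity of $|x|^p$ gives $L(\hat x_j)-L(\hat x)\ge c\Delta^p$. On $[-2S,2S]$ we have $|h_j'|\le C\theta_jd(d+S)^{p-2}$. Hence $c\Delta^p\le Z_j\le C\theta_jd(d+S)^{p-2}\Delta$. Eliminating $\Delta$,

$$Z_j\le C\theta_jm^{-1/(p-1)}(m_j^{1/p}d)^{p'}(d+S)^{p-p'}\le C\theta_jm^{-1/\kappa}(m_jd^p+S^p).$$

*Case $p<2$.* The derivative of $|x|^p$ is Hölder continuous with exponent $p-1$, so $|h_j'|\le C\theta_jd^{p-1}$. The function $L'$ is absolutely continuous. By Jensen's inequality, almost everywhere on $[-2S,2S]$,

$$L''(x)=p(p-1)\sum_i\theta_i|x-X_i|^{p-2}\ge p(p-1)L(x)^{(p-2)/p}\ge cS^{p-2}.$$

Hence $cS^{p-2}\Delta^2\le Z_j\le C\theta_jd^{p-1}\Delta$, and so

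$$Z_j\le C\theta_jm^{-1}\,m_jd^{2p-2}S^{2-p}\le C\theta_jm^{-1/\kappa}(m_j^{p'/2}d^p+S^p).$$

In both cases we substitute in (2), using $\mathbb Ed^p\le2^p\mathbb E|X_j|^p$ and $\mathbb ES^p=2\sum_i\theta_i\mathbb E|X_i|^p$. □

A *reweighting* is a vector $\ell\in(0,\infty)^n$ with $\sum_i\omega_i\ell_i=1$. Given $\ell$, we put

$$f_v(x)=\sum_i\omega_i\ell_i|x-v_i|^p,\qquad D_v(x)=f_v(x)-\min f_v.$$

The next result gives a distribution of good rules for each reweighting. All these distributions are dominated by a single one, with a factor that does not involve $n$.

**Proposition 3.1.** *There is a probability $\pi$ on $\mathcal K$, depending only on $\omega$ and $m$, with the following property. For every reweighting $\ell$ there is a probability $Q\le(2e)^m(\max_i\ell_i)^2\,\pi$ such that $\mathbb E_Qk_i=m\omega_i\ell_i$ and, for all $v\in\mathbb R^n$ and $y\in\mathbb R$,*

$$\mathbb E_QD_v(\phi_k(v))\le C\varepsilon\sum_i\omega_i\ell_i(1+\ell_i)^{p'}|v_i-y|^p.\tag3$$

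*Proof:* To define $\pi$, choose uniformly one of the $2^{m-1}$ sequences $(m_1,\dots,m_J)$ of positive integers with sum $m$. Then draw $i_1,\dots,i_J$ independently with law $\omega$, and set $k_i=\sum_{j:\,i_j=i}m_j$.

To define $Q$, divide $[0,1)$ into consecutive half-open intervals of lengths $\omega_i\ell_i$, arranged in increasing order of $\ell_i$. Let $i(u)$ be the index of the interval containing $u$, and put $\ell(u)=\ell_{i(u)}$. Starting from $s_0=0$, define

$$m_j=\min\{\lceil\ell(s_{j-1}/m)\rceil,\ m-s_{j-1}\},\qquad s_j=s_{j-1}+m_j,$$

until $s_J=m$. Draw $u_j$ uniformly from $[s_{j-1}/m,s_j/m)$, independently for each $j$. Put $i_j=i(u_j)$, and let $Q$ be the law of the resulting vector $k$.

Clearly $\mathbb E_Qk_i=m\omega_i\ell_i$. Since $\ell(u)$ is nondecreasing, $m_j\le1+\ell(u_j)$. Lemma 3.1 with $X_j=v_{i_j}$ now gives (3).

It remains to compare $Q$ with $\pi$. The density $1/\ell(u)$ on $[0,1)$ makes $i(u)$ have law $\omega$. Thus $\pi$ is induced by a random sequence of pairs $(m_j,u_j)$ with density $2^{1-m}\prod_j\ell(u_j)^{-1}$.

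Now list the pairs that define $Q$ in a uniformly random order. This does not change $k$. The sampling intervals are disjoint, so the resulting sequence has density $(1/J!)\prod_j(m/m_j)$ on its support. The ratio of the two densities is

$$2^{m-1}\frac{m^J}{J!}\prod_{j=1}^J\frac{\ell(u_j)}{m_j}.$$

Here $m^J/J!\le e^m$. In the original order, $\ell(u_j)\le\lceil\ell(s_j/m)\rceil=m_{j+1}$ for $j\le J-2$. Therefore the product telescopes and is at most $(\max_i\ell_i)^2$. □

We now associate a reweighting with each instance, by rounding the weights in the optimality condition. Let $y$ be an optimal trajectory. Let $r_i$ be the least integer multiple of $\varepsilon F^*/(n\omega_i)$ that is at least $\|y-a_i\|+\varepsilon F^*$. Put

$$\bar r=\sum_i\omega_ir_i\le(1+2\varepsilon)F^*,\qquad\Lambda=\sum_i\omega_ir_i^{1-p},\qquad\ell_i=r_i^{1-p}/\Lambda.$$

Jensen's inequality gives $\Lambda\ge\bar r^{\,1-p}$, and so

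$$\ell_i\le(\bar r/r_i)^{p-1}\le(3/\varepsilon)^{p-1}.\tag4$$

Hence the probability $Q$ associated with $\ell$ satisfies

$$Q\le K\pi,\qquad K=(2e)^m(3/\varepsilon)^{2p-2},\qquad\log K\le Cm.$$

The vector $\ell$ is determined by the positive integers $n\omega_ir_i/(\varepsilon F^*)\le3n/\varepsilon$. Thus, as the instance varies, $\ell$ ranges over a set $\mathcal L$ of at most $(3n/\varepsilon)^n$ vectors. Finally, put

$$g(\tau)=\sum_i\omega_i\ell_i(1+\ell_i)^{p'}|a_i(\tau)-y(\tau)|^p.$$

**Lemma 3.2.** *We have $\Lambda\int_\Omega g\le CF^*$. Moreover, for every $x\in Y_p$,*

$$F(x)\le(1+2\varepsilon)F^*+\Lambda\int_\Omega D_{a(\tau)}(x(\tau))\,d\tau.$$

*Proof:* Since $\ell_i^{p'}r_i^p=\Lambda^{-p'}$,

$$\Lambda\int g\le2^{p'}\Lambda\sum_i\omega_i\ell_i(r_i^p+\Lambda^{-p'})=2^{p'}(\bar r+\Lambda^{1-p'})\le2^{p'+1}\bar r.$$

Young's inequality gives $\|x-a_i\|\le r_i/p'+r_i^{1-p}\|x-a_i\|^p/p$. Hence

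$$F(x)\le\frac{\bar r}{p'}+\frac\Lambda p\int f_{a(\tau)}(x(\tau))\,d\tau.$$

The second claim follows because $\Lambda\int\min f_{a(\tau)}\,d\tau\le\Lambda\int f_{a(\tau)}(y(\tau))\,d\tau\le\bar r$. □

Combining this lemma with (3), we obtain the following.

**Corollary 3.1.** *On every instance, $\mathbb E_QF(x_k)\le(1+C\varepsilon)F^*$. In particular, $\mathcal K$ is a $C\varepsilon$-optimal pointwise menu, of size at most $\binom{m+n}n\le(e(1+m/n))^n$.*

**Example.** Puerto and Rodríguez-Chía (1999) consider $p=2$ and three demands with weights $2/5$, $2/5$, $1/5$. The demands stay at $(0,0)$, $(4,0)$, $(2,4)$ for two units of time, and then at $(5,4)$, $(1,2)$, $(7,3)$ for three units. The optimal cost is $5.29298$, while following the instantaneous Weber point costs $5.73320$. For $m=10$ the menu $\mathcal K$ has 66 rules. The rule $k=(8,1,1)$ visits $(0.6,0.4)$ and then $(4.8,3.7)$, at cost $0.4\sqrt{1.43}+0.4\sqrt{75.43}+0.2\sqrt{45.83}\approx5.3063$.

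## 4 Construction of short forecasts

The full menu $\mathcal K$ is good enough when $n\le m$. In this section we construct much smaller menus for large $n$.

### 4.1 CASE of random pointwise menus

**Theorem 4.1.** *There is a $C\varepsilon$-optimal random pointwise menu with $\log M\le Cm$.*

*Proof:* Apply Markov's inequality to $F(x_k)-F^*\ge0$. By Corollary 3.1, the rules with $F(x_k)\le(1+2C\varepsilon)F^*$ have $Q$-probability at least $1/2$. Hence they have $\pi$-probability at least $1/(2K)$.

Form the menu from the centroid and $\lceil2K\log(1/\varepsilon)\rceil$ independent draws from $\pi$. The draws miss all these rules with probability at most $\varepsilon$. In that event the centroid costs at most $2F^*$, by (1). □

### 4.2 CASE of deterministic pointwise menus

As in Newman (1991), we fix the random choices by a union bound. There are infinitely many instances, so the union is taken over reweightings and half-spaces instead.

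**Theorem 4.2.** *There is a $C\varepsilon$-optimal deterministic pointwise menu with $\log M\le C(m+\log n)$.*

*Proof:* Fix $\ell\in\mathcal L$, and call $i$ light if $\omega_i\ell_i<1/(2mn)$. Since $\mathbb E_Qk_i=m\omega_i\ell_i$, the vector $k$ vanishes on all light indices with $Q$-probability at least $1/2$. Let $Q'$ be $Q$ conditioned on this event, so that $Q'\le2Q\le2K\pi$. On the support of $Q'$, for all $v\in\mathbb R^n$ and $y\in\mathbb R$,

$$|\phi_k(v)-y|^p\le\max_{i:\,k_i>0}|v_i-y|^p\le2mnf_v(y),$$

and therefore

$$D_v(\phi_k(v))\le Cmnf_v(y).\tag5$$

Let $\mathcal H$ be the family of intersections of $\mathcal K$ with sets $\{k:\langle h,k\rangle>0\}$, $h\in\mathbb R^n$. It contains $\mathcal K$. These half-spaces have Vapnik–Chervonenkis dimension $n$, so the lemma of Sauer (1972) gives $|\mathcal H|\le(|\mathcal K|+1)^n\le(n^m+1)^n$. Observe that

$$\phi_k(v)>z\iff\sum_ik_i\operatorname{sgn}(v_i-z)|v_i-z|^{p-1}>0,$$

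and similarly for $\phi_k(v)<z$. Since $D_v$ is convex, each set $\{k:D_v(\phi_k(v))>s\}$ with $s\ge0$ is a disjoint union of two members of $\mathcal H$.

Draw $k^1,\dots,k^M$ independently from $\pi$. Put $q_j=Q'(k^j)/(M\pi(k^j))$ and $\eta=\varepsilon/(mn)$. For fixed $\ell$ and $H\in\mathcal H$, Hoeffding's inequality shows that

$$\Big|\sum_{j:\,k^j\in H}q_j-Q'(H)\Big|\le\eta\tag6$$

fails with probability at most $2\exp(-M\eta^2/(2K^2))$. Take $M=\lceil2K^2\eta^{-2}\log(4|\mathcal L||\mathcal H|)\rceil$. Then some outcome satisfies (6) for all $\ell$ and $H$, and we use it as the menu. Its size satisfies $\log M\le C(m+\log n)$.

Now consider any instance and its reweighting. Integrate (6) over the levels $s$ up to the bound in (5). Using (3) and $f_{a(\tau)}(y(\tau))\le g(\tau)$, we obtain

$$\sum_jq_jD_{a(\tau)}(x_{k^j}(\tau))\le\mathbb E_{Q'}D_{a(\tau)}(x_k(\tau))+C\eta mn\,g(\tau)\le C\varepsilon g(\tau).$$

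Also $\sum_jq_j\ge1/2$, by (6) with $H=\mathcal K$. Integrating over $\Omega$ and applying Lemma 3.2, we find $j$ with $F(x_{k^j})\le(1+C\varepsilon)F^*$. □

### 4.3 CASE of deterministic nonanticipative menus

A facility with memory can learn $Q$ while it moves. The forecast will contain the corrections it must make, each one referring to a configuration it has already seen. The updates are those of the weighted majority algorithm of Littlestone and Warmuth (1994). Describing a learner by its list of mistakes is an idea used by Ben-David et al. (2009).

In continuous time a mistake cannot be named directly. The next lemma reduces the possible mistakes to a short list.

**Lemma 4.1.** *Let $0<\beta<1$, and let $\mu$ be a probability on the subsets of $\mathcal K$. There is a list of $s=\lceil C_0\beta^{-1}\log K\rceil^2$ sets in the support of $\mu$, where $C_0$ is an absolute constant, with the following property. If a probability $Q\le K\pi$ satisfies $\mu\{H:Q(H)\ge7/8\}\ge\beta$, then $Q(H)\ge3/4$ for some $H$ in the list.*

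*Proof:* Let $h=\sqrt s$. Say that a tuple in $\mathcal K^h$ *endorses* $H$ if at least $13h/16$ of its entries belong to $H$. Call the tuple *rich* if the sets it endorses have $\mu$-probability at least $\beta/2$.

Draw $s$ sets independently from $\mu$. A given rich tuple endorses none of them with probability at most $e^{-s\beta/2}$. Hence we can fix a list for which the rich tuples that endorse no member have $\pi^h$-probability at most $e^{-s\beta/2}$. If $Q\le K\pi$ and $C_0\ge4$, their $Q^h$-probability is at most $K^he^{-s\beta/2}\le e^{-h}$.

Let $Q$ satisfy the hypothesis, and draw a tuple from $Q^h$. By Hoeffding's inequality, it fails to endorse a given set with $Q(H)\ge7/8$ with probability at most $e^{-h/128}$. By Markov's inequality, it is therefore rich with probability at least $1-2e^{-h/128}$. Likewise, it endorses a given set with $Q(H)<3/4$ with probability at most $e^{-h/128}$.

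If every member of the list had $Q(H)<3/4$, we would get

$$1\le2e^{-h/128}+e^{-h}+h^2e^{-h/128}.$$

Since $h\ge C_0$, this is false when $C_0$ is large. □

We fix one such list for each $\mu$, say the first in lexicographic order.

**Theorem 4.3.** *There is a $C\varepsilon$-optimal deterministic nonanticipative menu with $\log M\le Cm\log m$.*

*Proof: The clock.* We measure time by the accumulated cost of the centroid. Put

$$d_i(t)=\|(a_i-\bar a)\chi_{[0,t]}\|,\qquad G(t)=\sum_i\omega_id_i(t),\qquad\rho(\tau)=\sum_{i:\,d_i(t)>0}\omega_i\frac{|a_i(\tau)-\bar a(\tau)|^p}{d_i(t)^{p-1}}.$$

The function $G$ is continuous and nondecreasing, and the integral of $\rho$ up to time $t$ equals $pG(t)$. By (1), $F^*\le G(T)\le2F^*$.

*The policies.* Let $\beta=2^{-b}$ be the largest power of 2 not exceeding $\varepsilon^{2p-1}/\log K$, and let $s$ be as in Lemma 4.1. A message consists of

- an offset $b_0\in\{0,\dots,b-1\}$;
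- at most $9\log K$ pairs $(j,\nu)$ with distinct values of $j$, where $1\le j<1/\beta$ and $1\le\nu\le s$.

There are at most $b(1+s/\beta)^{9\log K}\le e^{Cm\log m}$ messages. Each one defines a policy, as follows.

For each level $\Gamma\in\{2^{b_0+bh}:h\in\mathbb Z\}$, the times with $\beta\Gamma\le G(t)<\Gamma$ form an *epoch*. Its $j$-th *block* consists of the times with $j\beta\Gamma\le G(t)<(j+1)\beta\Gamma$. A completed block has $\rho$-mass $p\beta\Gamma$.

While $G(t)=0$ the facility stays at $\bar a$. Afterwards it keeps a probability $\sigma$ on $\mathcal K$, which is reset to $\pi$ at the start of each epoch and is constant on each block. Let $u(\tau)$ be the least median of $x_k(\tau)$ under $\sigma$. The facility takes as $x(\tau)$ the point nearest to $u(\tau)$ in the interval

$$\{\xi\in\mathbb R:\ |\xi-\bar a(\tau)|^p\le6^p(\Gamma/\varepsilon)^{p-1}\rho(\tau)\}.\tag7$$

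The sets $H^+_\tau=\{k:x_k(\tau)>u(\tau)\}$ and $H^-_\tau=\{k:x_k(\tau)<u(\tau)\}$ have $\sigma$-probability at most $1/2$. When block $j$ ends, let $\mu$ be the law of $H_\tau^\pm$, where the sign is uniform and $\tau$ is drawn from the block with density proportional to $\rho$. If the message contains a pair $(j,\nu)$, the facility doubles $\sigma$ on the $\nu$-th set of the list of $\mu$ and renormalizes.

This policy is nonanticipative, and its trajectory belongs to $Y_p$ by (7).

*The choice of the message.* Fix an instance, with its $\ell$ and $Q$. From now on $\Gamma$ is the power of 2 with $G(T)<\Gamma\le2G(T)$, so that $F^*\le\Gamma\le4F^*$. Choose $b_0$ so that $\Gamma$ is a level. It is then the level of the last epoch.

Call $\tau$ a *mistake* if $Q(H^+_\tau)\ge7/8$ or $Q(H^-_\tau)\ge7/8$. Go through the completed blocks of the last epoch in order. Call a block *bad* if mistakes carry at least a fraction $2\beta$ of its $\rho$-mass. For a bad block, Lemma 4.1 gives a listed set $H$ with $Q(H)\ge3/4$, and we add the corresponding pair to the message.

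This correction lowers the relative entropy $\sum_kQ(k)\log(Q(k)/\sigma(k))$ by

$$Q(H)\log2-\log(1+\sigma(H))\ge\tfrac34\log2-\log\tfrac32>\tfrac19.$$

The relative entropy is nonnegative and starts at a value of at most $\log K$. Hence there are at most $9\log K$ bad blocks, and the message is admissible.

*The cost.* Let $z(\tau)$ be the minimizer of $f_{a(\tau)}$. By (1), $d_i(t)\le\|a_i-y\|+F^*\le r_i/\varepsilon$. Together with (4), this gives $\ell_i\le(3\Gamma/\varepsilon)^{p-1}d_i(t)^{1-p}$. Therefore, almost everywhere on $\Omega$,

$$|z(\tau)-\bar a(\tau)|^p\le2^pf_{a(\tau)}(\bar a(\tau))\le6^p(\Gamma/\varepsilon)^{p-1}\rho(\tau).$$

So $z(\tau)$ lies in the interval (7) of level $\Gamma$. The same holds for $x(\tau)$, because earlier epochs have smaller levels. Thus

$$|x-z|^p\le12^p(\Gamma/\varepsilon)^{p-1}\rho\quad\text{a.e.}\tag8$$

Let $E\subset\Omega$ consist of all times before the last epoch, the block containing $T$, the bad blocks, and the mistakes in the remaining blocks. Then

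$$\int_E\rho\le p\beta\Gamma(4+9\log K)\le C\varepsilon^{2p-1}\Gamma,$$

and (8) gives $\|(x-z)\chi_E\|\le C\varepsilon F^*$.

If $\tau\notin E$, each of the events $x_k(\tau)\ge u(\tau)$ and $x_k(\tau)\le u(\tau)$ has $Q$-probability at least $1/8$. Moreover, $x(\tau)$ lies between $u(\tau)$ and $z(\tau)$. The function $D_{a(\tau)}$ is monotone on each side of $z(\tau)$, so (3) gives

$$D_{a(\tau)}(x(\tau))\le D_{a(\tau)}(u(\tau))\le8\,\mathbb E_QD_{a(\tau)}(x_k(\tau))\le C\varepsilon g(\tau).$$

Let $x'$ equal $z$ on $E$ and $x$ elsewhere. Lemma 3.2 gives $F(x')\le(1+C\varepsilon)F^*$. Since $F(x)\le F(x')+\|x-x'\|$, the proof is complete. □

## 5 The length of the shortest forecast

Rescaling time multiplies all norms by the same factor, so we take $I=[0,2]$. In our instances the demands move along the first coordinate axis. For $x\in Y_p$, we write $\tilde x$ for its first coordinate restricted to $[0,1]$.

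### 5.1 CASE $p\in(1,\infty)$

Let $\alpha_1,\dots,\alpha_q>0$ have sum 1, with $2q\le n$. Divide the demands into $q$ pairs of groups. Choose the weights $\omega_i$ so that each group of the $j$-th pair has total weight $\alpha_j/2$. We first show that the second half of the horizon can impose any moderate reweighting on the first half.

**Lemma 5.1.** *Let $b_1,\dots,b_q\in L^p[0,1]$ have norm at most 1, and let $\ell\in[1/2,2]^q$. Let $y(t)$ minimize $\sum_j\alpha_j\ell_j|y-b_j(t)|^p$. There is an instance in which the $j$-th pair of groups follows $b_j$ on $[0,1]$ and, for every $x\in Y_p$,*

$$F(x)/F^*\ge1+c\min\{1,\|\tilde x-y\|\}^{\kappa+1}.$$

*Proof:* Comparing $y$ with 0 shows that $\|y-b_j\|\le1$ for some $j$. Hence $\|y-b_j\|\le3$ for all $j$. Put

$$R_j=4(2/\ell_j)^{1/(p-1)}\in[4,C],\qquad s_j=(R_j^p-\|y-b_j\|^p)^{1/p}\ge1.$$

On $(1,2]$, place the two groups of the $j$-th pair at $s_j$ and $-s_j$. Write $(h,s)$ for the function equal to $h$ on $[0,1]$ and to $s$ on $(1,2]$. The norm is convex and is unchanged by a change of sign on $(1,2]$. Averaging over each pair therefore gives

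$$F(x)\ge\Phi(\tilde x):=\sum_j\alpha_j\|(\tilde x-b_j,s_j)\|,$$

with equality when $x$ vanishes apart from $\tilde x$.

The function $u_j=(y-b_j,s_j)$ has norm $R_j$ and norming functional $J_j=R_j^{1-p}\operatorname{sgn}(u_j)|u_j|^{p-1}$. Since $R_j^{1-p}$ is proportional to $\ell_j$, the definition of $y$ gives $\sum_j\alpha_jJ_j=0$ on $[0,1]$.

Let $\|h\|\le1$ and $u_j'=u_j+(h,0)$. Let $e_j,e_j'$ be the normalizations of $u_j,u_j'$, and put $\Delta=\|e_j-e_j'\|$. Restricting to $(1,2]$ gives $\big|\|u_j\|^{-1}-\|u_j'\|^{-1}\big|\le\Delta$. Hence $\|h\|/R_j\le\Delta+\|u_j'\|\Delta$, so that $\Delta\ge c\|h\|$.

Unit vectors of $L^p$ satisfy $\|e+e'\|\le2-c\|e-e'\|^{\max\{2,p\}}$ (Hanner (1956)), and $\max\{2,p\}=\kappa+1$. Thus $\langle J_j,e_j'\rangle\le1-c\Delta^{\kappa+1}$, and

$$\|u_j'\|\ge\langle J_j,u_j'\rangle+c\|h\|^{\kappa+1}=R_j+\langle J_j,(h,0)\rangle+c\|h\|^{\kappa+1}.$$

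Summing over $j$, we get $\Phi(y+h)\ge\Phi(y)+c\|h\|^{\kappa+1}$. By convexity, $\Phi(y+h)\ge\Phi(y)+c$ when $\|h\|>1$. In particular $F^*=\Phi(y)\le C$, and the result follows. □

The $p$-mean of the points 1 and 0, with weights $W$ and $1-W$, is

$$\psi(W)=\frac{W^\gamma}{W^\gamma+(1-W)^\gamma},\qquad\gamma=\frac1{p-1}.$$

Differentiating, we find that $\psi'(W)\ge\frac\gamma4[W(1-W)]^{\gamma-1}$.

**Theorem 5.1.** *If $n\ge6$ and $\varepsilon\le\varepsilon_0(p)$, then $B^{\rm na}_{\rm ran}\ge c\Psi$.*

*Proof:* Let $1\le d\le(n-4)/2$ be an integer, to be chosen later. Take $q=d+2$, with $\alpha_j=1/(2d)$ for $j\le d$ and $\alpha_{d+1}=\alpha_{d+2}=1/4$. For $\theta\in[-1,1]^d$ put

$$\ell_j=1+\frac{\theta_j}2\quad(j\le d),\qquad\ell_{d+1}=\ell_{d+2}=1-\frac1{2d}\sum_j\theta_j.$$

The numbers $w_j=\alpha_j\ell_j$ have sum 1. Let $y_\theta$ be the corresponding function in Lemma 5.1, and write $|\theta|=(d^{-1}\sum_j\theta_j^2)^{1/2}$. We choose the $b_j$, independently of $\theta$, so that

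$$\|y_\theta-y_{\theta'}\|^{\kappa+1}\ge c\,d^{-1/\kappa}|\theta-\theta'|^{\kappa+1}.\tag9$$

*Case $p\ge2$.* Let $b_j=d^{1/p}\chi_{((j-1)/d,\,j/d)}$ for $j\le d$, and $b_{d+1}=b_{d+2}=0$. On the $j$-th subinterval, $y_\theta=d^{1/p}\psi(w_j)$. Since $w_j<1/d$ and $\gamma\le1$, we have $\psi'\ge cd^{1-\gamma}$ on the range of $w_j$. Hence

$$\|y_\theta-y_{\theta'}\|^p\ge cd^{-\gamma p}\sum_j|\theta_j-\theta_j'|^p\ge cd^{-\gamma}|\theta-\theta'|^p.$$

*Case $p<2$.* Let $b_j(t)$ be the $j$-th binary digit of $t$ for $j\le d$, and let $b_{d+1}=1$ and $b_{d+2}=0$. Then $y_\theta=\psi(W_\theta)$, where

$$W_\theta=\tfrac12+\sum_{j\le d}w_j\big(b_j-\tfrac12\big)\in\big[\tfrac18,\tfrac78\big].$$

On this range $\psi'\ge c$. Khintchine's inequality gives

$$\|y_\theta-y_{\theta'}\|\ge c\Big(\sum_{j\le d}(w_j-w_j')^2\Big)^{1/2}\ge cd^{-1/2}|\theta-\theta'|.$$

This proves (9) in both cases.

Say that a policy *serves* $\theta$ if its cost on the corresponding instance is at most $(1+2\varepsilon)F^*$. A nonanticipative policy produces the same $\tilde x$ for every $\theta$. If it serves $\theta$ and $\varepsilon_0$ is small, Lemma 5.1 gives $\|\tilde x-y_\theta\|^{\kappa+1}\le C\varepsilon$.

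By (9), the parameters served by one policy lie in a $|\cdot|$-ball of radius $C(d/m)^\zeta$, where $\zeta=1/(\kappa(\kappa+1))$. A $|\cdot|$-ball of radius $r$ has volume at most $(\sqrt{2\pi e}\,r)^d$. Thus one policy serves at most a fraction $(C_1(d/m)^\zeta)^d$ of the cube, where $C_1$ depends only on $p$.

By Markov's inequality, an $\varepsilon$-optimal random menu serves each $\theta$ with probability at least $1/2$. Averaging over the cube,

$$M\ge\tfrac12\big(C_1(d/m)^\zeta\big)^{-d}.$$

Fix $c_1\in(0,1/2]$ with $2C_1c_1^{\zeta/2}\le1$, and take $d=\min\{\lfloor(n-4)/2\rfloor,\lfloor c_1m\rfloor\}$. This is positive if $\varepsilon_0$ is small, and we get $\log M\ge\frac\zeta2d\log(m/d)$.

If $d=\lfloor c_1m\rfloor$, this is at least $cm\ge c\Psi$. Otherwise $n/7\le d\le n$ and $m/d\ge2$. Then $\log(m/d)\ge\frac12\log(1+m/n)$, and again $\log M\ge c\Psi$. □

**Theorem 5.2.** *If $n\ge4$ and $\varepsilon\le\varepsilon_0(p)$, there are weights for which every $\varepsilon$-optimal deterministic pointwise menu has more than $\lfloor n/4\rfloor/6$ policies.*

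*Proof:* Let $d=\lfloor n/4\rfloor$, $q=2d$ and $\alpha_j=1/(2d)$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. A greedy choice therefore gives at least $e^{d/8}>2^{d/6}$ words at mutual distances at least $d/4$.

For each such word $\xi$, put $v=(\xi,1-\xi)\in\{0,1\}^{2d}$ and place the $j$-th pair of groups at $v_j$. Record, for each policy of the menu, whether the first coordinate of its position is at least $1/2$. If $M\le d/6$, two of these configurations, $v$ and $v'$, have the same record.

Apply Lemma 5.1 with $b_j=v_j$ on $[0,1/2]$, $b_j=v_j'$ on $(1/2,1]$, and $\ell_j=1+(v_j-v_j')/2$. The weight at the point 1 is at least $9/16$ on the first subinterval and at most $7/16$ on the second. So $y\ge\frac12+\delta$ on the first and $y\le\frac12-\delta$ on the second, where $\delta=\psi(9/16)-\frac12>0$.

Every policy of the menu stays on one side of $1/2$ throughout $[0,1]$. Hence it has $\|\tilde x-y\|\ge2^{-1/p}\delta$, and its cost is at least $(1+c)F^*$. □

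*Proof of Theorem 2.1:* Theorem 5.1 gives the lower bound $c\Psi$ for all four quantities. Theorem 5.2 adds the term $\log n$ in b); for bounded $n$ that term is absorbed by $\Psi$.

The upper bounds involving $\Psi$ follow from Corollary 3.1 when $n\le m$, and from Theorems 4.1 and 4.2 when $n>m$. The bound $Cm\log m$ is Theorem 4.3. □

### 5.2 CASE $p=1$ and $p=\infty$

For $p=1$ the objective separates over $\Omega$. A weighted median at each $\tau$ is then optimal, and no forecast is needed. At the other extreme, the forecast must grow linearly with the number of demands.

**Theorem 5.3.** *Let $p=\infty$, $n\ge4$ and $0<\varepsilon\le10^{-4}$. Then all four quantities $B$ are of order $n\log(1/\varepsilon)$, with absolute constants.*

*Proof:* Consider the vectors $h$ of $n$ positive integers with sum at most $n(1+1/\varepsilon)$. There are at most $(e(1+1/\varepsilon))^n$ of them. With each one we associate the pointwise policy in which $x(\tau)$ minimizes $\max_i\omega_i|x-a_i(\tau)|/h_i$.

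Given an optimal $y$, let $h_i$ be the least positive integer with $h_i\varepsilon F^*/n\ge\omega_i\|y-a_i\|$. This vector is in the menu. The maximum above is at most $\varepsilon F^*/n$ at $y(\tau)$, and hence also at $x(\tau)$. Therefore $F(x)\le\sum_ih_i\varepsilon F^*/n\le(1+\varepsilon)F^*$.

For the lower bound, let $d=\lfloor n/4\rfloor$ and $\theta\in[-1,1]^d$. Use $4d$ groups of equal weight, four for each $j\le d$. Two of them follow $b_j=3\chi_{((j-1)/d,\,j/d)}$ on $[0,1]$ and then go to $\pm(3-\theta_j)$. The other two follow $-b_j$ and then go to $\pm(3+\theta_j)$. The trajectory equal to $\theta_j$ on the $j$-th subinterval and to 0 on $(1,2]$ has cost 3.

For any $x$, let $\xi_j$ be the mean of $\tilde x$ on the $j$-th subinterval. Averaging over each pair of groups gives

$$F(x)\ge\frac1{2d}\sum_j\big(\max\{3-\xi_j,3-\theta_j\}+\max\{3+\xi_j,3+\theta_j\}\big)=3+\frac1{2d}\sum_j|\xi_j-\theta_j|.$$

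So the parameters served by one nonanticipative policy lie in an $\ell_1$ ball of radius $12\varepsilon d$. This ball has volume $(24\varepsilon d)^d/d!$, which is at most a fraction $(12e\varepsilon)^d$ of the cube. As in Theorem 5.1, $M\ge\frac12(12e\varepsilon)^{-d}\ge\varepsilon^{-d/2}$. □

## 6 Conclusions

The Dynamic Weber problem cannot be solved instant by instant, but for finite $p$ a short forecast nearly repairs this. With many demands and shared randomness, the required length is of order $1/\varepsilon$ for $1<p\le2$ and of order $\varepsilon^{1-p}$ for $2<p<\infty$. A deterministic facility without memory needs an additional term of order $\log n$, while one with memory has a bound independent of $n$.

One gap remains. For deterministic nonanticipative policies our bounds agree when $\log n=O(m)$, but for larger $n$ they differ by a factor of at most $O(\log m)$. We do not know whether that factor is necessary. Our results count information only, and we make no claim about the time needed to construct the menus.

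## References

[1] Ben-David S, Pál D, Shalev-Shwartz S (2009) Agnostic online learning. Proceedings of the 22nd Conference on Learning Theory

[2] Bespamyatnikh S, Bhattacharya B, Kirkpatrick D, Segal M (2000) Mobile facility location. Proceedings of the 4th International Workshop on Discrete Algorithms and Methods for Mobile Computing and Communications

[3] Bousquet O, Elisseeff A (2002) Stability and generalization. Journal of Machine Learning Research 2:499–526

[4] Carmel A, Krauthgamer R, Petruschka N (2026) Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348

[5] Emek Y, Fraigniaud P, Korman A, Rosén A (2011) Online computation with advice. Theoretical Computer Science 412:2642–2656

[6] Gravin N, Jia J (2025) Approximation guarantees of median mechanism in $\mathbb R^d$. arXiv:2502.08578

[7] Hanner O (1956) On the uniform convexity of $L^p$ and $l^p$. Arkiv för Matematik 3:239–244

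[8] Littlestone N, Warmuth MK (1994) The weighted majority algorithm. Information and Computation 108:212–261

[9] Mikkelsen JW (2015) Randomization can be as helpful as a glimpse of the future in online computation. arXiv:1511.05886

[10] Musco C, Musco C, Woodruff DP, Yasuda T (2022) Active linear regression for $\ell_p$ norms and beyond. Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science

[11] Newman I (1991) Private vs. common random bits in communication complexity. Information Processing Letters 39:67–71

[12] Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique

[13] Puerto J, Rodríguez-Chía AM (1999) Location of a moving service facility. Mathematical Methods of Operations Research 49:373–393

[14] Puerto J, Rodríguez-Chía AM (2006) New models for locating a moving service facility. Mathematical Methods of Operations Research 63:31–51

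[15] Sauer N (1972) On the density of families of sets. Journal of Combinatorial Theory A 13:145–147

[16] Woodruff DP, Yasuda T (2024) Coresets for multiple $\ell_p$ regression. arXiv:2406.02432
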